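# The cost of multiple optimal solutions in nondifferentiable pseudoinvex programs, and the role of Condition C

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many function values are needed to solve a program whose invexity kernel $\eta$ is unknown. Let $f$ be $L$-Lipschitz on a compact $\eta$-invex subset of $R^n$ with positive volume and diameter at most $D$. If $f$ is preinvex and has $k$ minimizers, a random search finds an $\varepsilon$-solution with $O(kn^2(LD/\varepsilon)^3)$ evaluations. Every randomized method needs $\Omega(k/(n\log n))$ evaluations in the worst case, provided $k\le e^{n/32}$ and $LD/\varepsilon\ge24n$. If $\eta$ satisfies Condition C, the factor $k$ disappears from the upper bound, for every finite $k$ and without continuity or measurability of $\eta$. This result extends to pseudoinvex functions whose upper Dini derivative along the kernel is bounded away from zero outside the $\varepsilon$-solutions. Two exponential lower bounds show that neither finiteness of the solution set nor Lipschitz continuity can simply be dropped from the extended result. The first of them uses the axiom of choice.

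**Keywords:** Solution sets, Pseudoinvex programs, Condition C, Dini directional derivatives, Oracle complexity, Random search

## 1 Introduction

Programs with several optimal solutions have been studied mainly through descriptions of their solution sets. Mangasarian [1] showed that one solution of a differentiable convex program determines all the others by first-order conditions. Jeyakumar and Yang [2] treated pseudolinear programs, and Yang [3] treated differentiable pseudoinvex programs. Liu, Yang and Lee [4] then reached nondifferentiable pseudoinvex programs, using the upper Dini derivative and Conditions A and C. The motivation given in [4] is to understand solution methods when the solution is not unique. These descriptions, however, start from a known solution and a known kernel. They do not say whether a solution can be found at reasonable cost, or what Condition C contributes. The use of this condition in the literature has itself been criticized [5].

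The existing methods for invex programs in [6] use the kernel, which is often hard to obtain [7]. A preinvex function with a unique minimizer is star-convex, and then no kernel is needed. Lee and Valiant [8] minimize measurable star-convex functions in time polynomial in $n$ and $\log(1/\varepsilon)$, and Hinder et al. [9] give near-optimal methods for a related smooth class. These results require one minimizer that serves as a target for every point. In a preinvex program, different points may have different targets. For general Lipschitz functions, even approaching an approximately stationary point takes exponentially many queries [10].

In this paper, we determine the cost of having finitely many targets, up to polynomial factors. The feasible set is compact and has positive volume, and a method sees only values of $f$.

1. For Lipschitz preinvex programs with $k$ solutions, the worst-case cost is $k$, up to factors polynomial in $n$ and $LD/\varepsilon$, in the range $k\le e^{n/32}$, $LD/\varepsilon\ge24n$ (Theorems 4.2 and 5.1).
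2. Under Condition C, the cost is polynomial and independent of $k$, for every finite $k$. This also holds for Lipschitz pseudoinvex programs with a uniform descent rate, and for certain infinite solution sets (Theorem 4.3).
3. With a continuum of solutions, Lipschitz pseudoinvex programs satisfying Condition C and a uniform descent rate can require $e^{\Omega(n)}$ evaluations (Theorem 5.2).
4. Without continuity, preinvex programs satisfying Condition C can require $e^{\Omega(n^{1/3})}$ evaluations with just two solutions (Theorem 5.3). Thus the theorem of Lee and Valiant does not extend from one solution to two.

By the first two statements, Condition C can reduce an exponential cost to a polynomial one. The reason is geometric. It keeps the segments leading to different solutions disjoint (Theorem 3.1), so motion along them cannot crowd much volume into a small set.

The closest earlier argument is the hitting-time analysis of Zhang, Liang and Charikar [11], who certify escape from a region by a continuously differentiable vector field with controlled divergence. Our field may be nonmeasurable. We replace its divergence by a congestion bound, in the spirit of the path method for Markov chains [12]. Our lower bounds for Lipschitz functions hide a narrow cone of descent, as in [10]. The additional task is to do so within the preinvex class with few solutions, or subject to Condition C.

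## 2 Preliminaries

Throughout, $\Gamma\subset R^n$ is compact, has volume $|\Gamma|>0$, and has diameter at most $D$. The Euclidean norm is also written $|\cdot|$. We consider

$$(P)\qquad \min f(x)\quad\text{s.t.}\quad x\in\Gamma,$$

with a nonempty solution set $S$ and optimal value $f^*$. An *$\varepsilon$-solution* is a point $x\in\Gamma$ with $f(x)\le f^*+\varepsilon$. The upper Dini derivative is

$$f'_+(y;d)=\limsup_{t\to0^+}\frac{f(y+td)-f(y)}{t}.$$

**Definition 2.1.** (See [4,13]) *Let $\eta:\Gamma\times\Gamma\to R^n$. The set $\Gamma$ is $\eta$-invex if it contains every segment $[y,y+\eta(x,y)]$ with $x,y\in\Gamma$. On such a set, $f$ is*

(1) *preinvex if $f(y+\lambda\eta(x,y))\le\lambda f(x)+(1-\lambda)f(y)$ for all $x,y\in\Gamma$ and $\lambda\in[0,1]$;*

(2) *pseudoinvex if $f(x)<f(y)$ implies $f'_+(y;\eta(x,y))<0$.*

**Condition A** (See [14]): $f(y+\eta(x,y))\le f(x)$ for all $x,y\in\Gamma$.

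**Condition C** (See [15]): for all $x,y\in\Gamma$, $\lambda\in[0,1]$ and $z=y+\lambda\eta(x,y)$,

$$\eta(y,z)=-\lambda\eta(x,y),\qquad \eta(x,z)=(1-\lambda)\eta(x,y).$$

Under the hypotheses of [4, Theorem 4.2], a point $y$ is optimal exactly when $f'_+(y;\eta(\bar x,y))\ge0$, where $\bar x\in S$ is given. We use a quantitative form of this criterion.

**Definition 2.2.** *Let $\bar x\in S$ and $0<\gamma\le\varepsilon$. We say that $f$ has descent rate $\gamma$ above level $\varepsilon$ if*

$$f(y)>f^*+\varepsilon\ \Longrightarrow\ f'_+(y;\eta(\bar x,y))\le-\gamma. \tag{2.1}$$

A preinvex function satisfies $f'_+(y;\eta(x,y))\le f(x)-f(y)$. It is therefore pseudoinvex and satisfies (2.1) with $\gamma=\varepsilon$. It also satisfies Condition A.

**Definition 2.3.** *A method with $T$ evaluations chooses $T$ points of $\Gamma$ in succession and receives the exact value of $f$ at each. Each choice is a measurable function of a random seed and the earlier values. The method finds a point if it evaluates $f$ there. It knows $\Gamma$ and the numerical parameters of the problem class, but not $\eta$.*

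To handle nonmeasurable kernels, we use a classical invariant extension of the integral; see [16]. Let $\mathcal B$ be the space of all bounded functions on $R^n$ with bounded support, and let $\int^*$ denote the upper Lebesgue integral. Functions on $\Gamma$ are extended by zero when regarded as elements of $\mathcal B$.

**Lemma 2.1.** *There is a linear functional $I\le\int^*$ on $\mathcal B$ such that*

$$I(\varphi\circ A)=r^{-n}I(\varphi)\quad\text{whenever }A(x)=rx+b,\ r>0.$$

*It is positive and agrees with the Lebesgue integral on measurable functions.*

*Proof.* The linear functionals dominated by $\int^*$ form a convex set that is compact for pointwise convergence. It is nonempty by the Hahn–Banach theorem. Applying the domination to $\varphi$ and $-\varphi$ shows that its elements have the last two properties.

The continuous affine maps $I\mapsto r^nI(\,\cdot\circ A)$ preserve this set. Translations commute, so the Markov–Kakutani theorem gives a nonempty compact convex set of translation-invariant functionals. Dilations about the origin preserve the latter set and commute. A second application gives $I$. ∎

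Finally, let $\sigma(\theta)$ be the probability that $w\cdot z\ge\theta$, where $z$ is a fixed unit vector and $w$ is uniform on the unit sphere. The density of $w\cdot z$ is proportional to $(1-t^2)^{(n-3)/2}$, and it is at most $\sqrt n$ for $n\ge3$. We use the standard estimate [17]

$$\sigma(\theta)\le e^{-n\theta^2/2},\qquad\theta\ge0. \tag{2.2}$$

## 3 Pseudoinvexity and Condition C

In this section, we describe the programs satisfying Condition C without reference to a kernel.

**Definition 3.1.** *A map $s:\Gamma\to S$ is a descent retraction for $f$ if $s(y)=y$ on $S$ and, for every $y\in\Gamma\setminus S$,*

(1) *$[y,s(y)]\subset\Gamma$, and the restriction of $f$ to this segment is continuous;*

(2) *every $z\in[y,s(y))$ satisfies $z\notin S$, $s(z)=s(y)$ and $f'_+(z;s(y)-z)<0$.*

It follows that $f$ decreases strictly from $y$ to $s(y)$. Retractions that are constant on such segments are called sunny [18]. For a single solution, the definition is a strict form of the increase-along-rays property of [19].

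**Theorem 3.1.**

(i) *Let $f$ be pseudoinvex on the $\eta$-invex set $\Gamma$, and let $\eta$ satisfy Condition C. Then Condition A holds. If $f$ is continuous on each segment $[y,y+\eta(x,y)]$, then $f$ has a descent retraction.*

(ii) *If $f$ has a descent retraction $s$, there is a kernel $\eta$ for which $\Gamma$ is $\eta$-invex, $f$ is pseudoinvex and continuous on these segments, Conditions A and C hold, and*

$$\eta(\bar x,y)=s(y)-y\qquad(\bar x\in S,\ y\in\Gamma).$$

*If $f$ is convex on every $[y,s(y)]$, then $f$ is preinvex with respect to this kernel.*

*Proof.* (i) Put $m=y+\eta(x,y)$. Condition C gives $\eta(x,m)=0$, so pseudoinvexity gives $f(m)\le f(x)$.

Now fix $\bar x\in S$. The point $m(y)=y+\eta(\bar x,y)$ belongs to $S$, and Condition C makes $m$ constant on $[y,m(y)]$. Let $s(y)$ be the first point of $S$ on this segment. For $z\in[y,s(y))$, we have $s(z)=s(y)$, and $\eta(\bar x,z)$ is a positive multiple of $s(y)-z$. Pseudoinvexity gives the required negative derivative.

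(ii) Call $x,y$ *linked* if $x\in[y,s(y)]$ or $y\in[x,s(x)]$. Any two points of one segment $[z,s(z)]$ are linked. When $f(x)<f(y)$, let $m(x,y)$ be the unique point of $[y,s(y)]$ with value $f(x)$. Define

$$\eta(x,y)=\begin{cases}x-y,&x,y\text{ linked},\\ m(x,y)-y,&x,y\text{ not linked and }f(x)<f(y),\\0,&\text{otherwise}.\end{cases}$$

Each $[y,y+\eta(x,y)]$ lies in some $[z,s(z)]$. This gives invexity of $\Gamma$, continuity on the segments, and the first identity in Condition C.

The second identity is immediate in the first and third cases. In the second case, let $z\in[y,m(x,y)]$. We claim that $x,z$ are not linked. If $x\in[z,s(z)]$, then $x\in[y,s(y)]$, a contradiction. If $z\in[x,s(x)]$, then $f(z)\ge f(x)$ forces $z=x$, and we reach the same contradiction. Hence $\eta(x,z)=m(x,y)-z$, including when $z=m(x,y)$. This is the second identity.

Condition A and the formula for $\eta(\bar x,y)$ follow from the definition. If $f(x)<f(y)$, then $\eta(x,y)$ is a positive multiple of $s(y)-y$, so $f$ is pseudoinvex. Finally, convexity on the segments together with Condition A gives preinvexity. ∎

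**Example 3.1.** *Partition $\Gamma$ into finitely many sets $X_i$, each star-shaped about a point $s_i\in X_i$. Suppose that $f\ge0$ is Lipschitz, vanishes exactly at the $s_i$, and is convex on $[y,s_i]$ for $y\in X_i$. Then $f$ is preinvex with respect to a kernel satisfying Condition C. One instance is the distance, in any norm, to a finite subset of a convex set $\Gamma$. Another is $g(|x_1|,\dots,|x_n|)$ on $[-1,1]^n$, where $g\ge0$ is convex and Lipschitz on $[0,1]^n$ and has a unique zero, lying in $(0,1]^n$. This program has $2^n$ solutions.*

## 4 Random search for pseudoinvex programs

In this section, $f$ is $L$-Lipschitz with $L>0$, and $0<\gamma\le\varepsilon$. Put

$$\Lambda=\max\{1,LD/\gamma\},\qquad \beta=\frac{3n}{\gamma},\qquad h=\frac1{2\beta L\sqrt n},\qquad p(y)=e^{-\beta(f(y)-f^*)}.$$

Let $q$ be the continuously differentiable probability density

$$q(z)=\prod_{j=1}^n\frac1h\cos^2\frac{\pi z_j}{2h}\quad\text{on }[-h,h]^n,\qquad q=0\text{ elsewhere}.$$

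**Algorithm 4.1.** Draw $Y_0$ uniformly from $\Gamma$ and evaluate $f(Y_0)$. Given $Y_j=y$, perform the following steps.

1. Draw $w$ with density $q(w-y)$.
2. Draw $y'\in\Gamma$ with density proportional to $q(w-y')$, and evaluate $f(y')$.
3. Set $Y_{j+1}=y'$ with probability $\frac12\min\{1,e^{-\beta(f(y')-f(y))}\}$. Otherwise set $Y_{j+1}=y$.

This is a Metropolis chain, with a two-stage proposal modelled on the proximal sampler of [20]. It uses one evaluation per step. The draws in steps 1 and 2 do not involve $f$, and for a box they can be made coordinate by coordinate.

For a map $s:\Gamma\to\Gamma$ with $[y,s(y)]\subset\Gamma$ for all $y$, write

$$\Phi_t(y)=s(y)+e^{-t}(y-s(y)),\qquad t\ge0.$$

**Definition 4.1.** *The map $s$ has congestion at most $\kappa\ge1$ if*

$$I(G\circ\Phi_t)\le\kappa e^{nt}\int_\Gamma G \tag{4.1}$$

*for all $t\ge0$ and all continuous $G\ge0$ on $\Gamma$. It is descending if, for every $y$ with $f(y)>f^*+\varepsilon$, there is $\tau<\infty$ such that*

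$$f(\Phi_\tau(y))\le f^*+\varepsilon,\qquad f(\Phi_t(y))\le f(y)-\gamma t\quad(0\le t\le\tau). \tag{4.2}$$

**Lemma 4.1.** *If $s$ takes at most $k$ values, its congestion is at most $k$. Its congestion is at most $1$ in each of the following cases:*

(a) *$s$ takes finitely many values and is constant on every $[y,s(y)]$;*

(b) *$s$ is measurable, takes countably many values, and is constant on every $[y,s(y)]$;*

(c) *$s$ is monotone, that is, $(s(y)-s(z))\cdot(y-z)\ge0$ for all $y,z\in\Gamma$.*

*Proof.* When $s$ has values $s_i$, put $X_i=s^{-1}(s_i)$ and $A_i(y)=s_i+e^{-t}(y-s_i)$. The inequality $G\circ\Phi_t\le\sum_iG\circ A_i$ gives the first assertion.

In cases (a) and (b), we have $A_i(X_i)\subset X_i$. Therefore

$$G\circ\Phi_t\le\sum_i(\mathbf 1_{X_i}G)\circ A_i.$$

In case (a), Lemma 2.1 bounds $I(G\circ\Phi_t)$ by $e^{nt}\sum_iI(\mathbf 1_{X_i}G)=e^{nt}\int_\Gamma G$. In case (b), use the Lebesgue integral and monotone convergence.

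In case (c), $|\Phi_t(y)-\Phi_t(z)|\ge e^{-t}|y-z|$. Thus $\Phi_t^{-1}(E)$ has outer measure at most $e^{nt}|E|$ for every Borel set $E$. Approximate $G$ uniformly from above by simple functions and use $I\le\int^*$. ∎

Next, we turn a descending map into an inequality of Hardy type.

**Lemma 4.2.** *Suppose that there is a descending map with congestion at most $\kappa$. If $v\in C^1(R^n)$ vanishes at all $\varepsilon$-solutions, then*

$$\int_\Gamma v^2p\le\frac{\kappa D^2}{n^2}\int_\Gamma|\nabla v|^2p. \tag{4.3}$$

*Proof.* Let $f(y)>f^*+\varepsilon$, and take $\tau$ from (4.2). Since $v(\Phi_\tau(y))=0$ and $|\partial_t\Phi_t(y)|\le D$, the Cauchy–Schwarz inequality gives

$$v(y)^2\le\frac{D^2}{n}\int_0^\tau e^{nt}|\nabla v(\Phi_t(y))|^2\,dt.$$

By (4.2), $p(y)\le e^{-3nt}p(\Phi_t(y))$ for $0\le t\le\tau$. With $G=|\nabla v|^2p$, we obtain

$$v(y)^2p(y)\le\frac{D^2}{n}\int_0^\infty e^{-2nt}G(\Phi_t(y))\,dt. \tag{4.4}$$

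This also holds at $\varepsilon$-solutions, where the left side is zero.

The function $G$ is bounded and uniformly continuous on $\Gamma$. Hence the integral in (4.4) is the limit, uniformly in $y$, of the sums

$$\frac1J\sum_{j=1}^{J^2}e^{-2nj/J}G(\Phi_{j/J}(y)),\qquad J\to\infty.$$

By (4.1), the value of $I$ on each sum is at most $(\kappa/n)\int_\Gamma G$. Positivity makes $I$ continuous under uniform convergence of functions supported in $\Gamma$. Applying $I$ to (4.4) proves (4.3). ∎

**Theorem 4.1.** *Suppose that there is a descending map with congestion at most $\kappa$. For $0<\delta<1$, Algorithm 4.1 finds a $2\varepsilon$-solution with probability at least $1-\delta$ within*

$$T(\kappa,\gamma,\delta)=\left\lceil4400\,\kappa n\Lambda^2\left(2n\Lambda+\log\frac1\delta\right)\right\rceil \tag{4.5}$$

*steps.*

*Proof.* Put $m(w)=\int_\Gamma q(w-z)\,dz$. For almost every $y\in\Gamma$, the point $w$ in step 1 has $m(w)>0$ almost surely, because

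$$\int_\Gamma\int_{\{m=0\}}q(w-y)\,dw\,dy=0.$$

All laws of the chain are absolutely continuous, so the exceptional points can be ignored. The proposal has the symmetric density

$$P(y,y')=\int_{\{m>0\}}\frac{q(w-y)q(w-y')}{m(w)}\,dw.$$

It vanishes unless $|y-y'|\le2h\sqrt n$, and in that case

$$|f(y)-f(y')|\le1/\beta\le\varepsilon. \tag{4.6}$$

Let $M$ be the transition operator of the chain on $L^2(\Gamma,p\,dy)$, whose norm and inner product we write as $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The chain is reversible, and the factor $1/2$ in step 3 makes $M$ positive semidefinite. For bounded measurable $u$, define

$$V(y)=\int_\Gamma P(y,y')(u(y')-u(y))^2\,dy'.$$

From (4.6), we get

$$\langle u,u-Mu\rangle=\frac14\iint P(y,y')\min\{p(y),p(y')\}(u(y')-u(y))^2\,dy'\,dy\ge\frac1{4e}\int_\Gamma Vp. \tag{4.7}$$

Let $U=\{y\in\Gamma:f(y)>f^*+2\varepsilon\}$, and suppose that $u$ vanishes outside $U$. Set

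$$\bar u(w)=\frac1{m(w)}\int_\Gamma q(w-z)u(z)\,dz,\qquad v(y)=\int q(w-y)\bar u(w)\,dw,$$

with $\bar u=0$ where $m=0$. Then $v\in C^1(R^n)$. By (4.6), it vanishes at every $\varepsilon$-solution. Jensen's inequality gives, for almost every $y\in\Gamma$,

$$(v(y)-u(y))^2\le\int q(w-y)(\bar u(w)-u(y))^2\,dw\le V(y). \tag{4.8}$$

The functions $(h/\pi)\partial_jq/q=-\tan(\pi z_j/(2h))$ are orthonormal in $L^2(q\,dz)$. Since $\int\nabla q=0$, we also have

$$\nabla v(y)=-\int\nabla q(w-y)(\bar u(w)-u(y))\,dw.$$

Bessel's inequality and (4.8) give $|\nabla v|^2\le(\pi/h)^2V$ almost everywhere on $\Gamma$. According to Lemma 4.2,

$$\|u\|\le\|u-v\|+\|v\|\le\left(1+\frac{\pi D\sqrt\kappa}{nh}\right)\left(\int_\Gamma Vp\right)^{1/2}\le20\sqrt{\kappa n}\,\Lambda\left(\int_\Gamma Vp\right)^{1/2}.$$

Here we used $\pi D/(nh)=6\pi\sqrt n\,LD/\gamma$. Together with (4.7), this yields

$$\langle u,u-Mu\rangle\ge\lambda\|u\|^2,\qquad\lambda=(4400\,\kappa n\Lambda^2)^{-1}.$$

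Bounded functions are dense in $L^2$. Hence the positive semidefinite operator $M_U=\mathbf 1_UM\mathbf 1_U$ has norm at most $1-\lambda$. Since $e^{-3n\Lambda}\le p\le1$,

$$\Pr(Y_0,\dots,Y_T\in U)=\frac1{|\Gamma|}\int_\Gamma M_U^T\mathbf 1_U\le e^{3n\Lambda/2}(1-\lambda)^T.$$

For $T$ as in (4.5), the right side is at most $\delta$. ∎

We now state the two upper bounds for (P).

**Theorem 4.2.** *Let $f$ be $L$-Lipschitz and preinvex on the $\eta$-invex set $\Gamma$.*

(i) *If $S$ has at most $k$ points, Algorithm 4.1 with $\gamma=\varepsilon$ finds a $2\varepsilon$-solution with probability at least $1-\delta$ within $T(k,\varepsilon,\delta)$ steps.*

(ii) *If $\Gamma$ is convex and $S$ is covered by $k$ balls of radius $\varepsilon/(2L)$ with centres in $\Gamma$, the same conclusion holds with $\gamma=\varepsilon/2$ and $T(k,\varepsilon/2,\delta)$ steps.*

*Proof.* (i) Fix $\bar x\in S$ and put $s(y)=y+\eta(\bar x,y)\in S$. For $\Delta=f(y)-f^*>\varepsilon$, preinvexity gives

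$$f(\Phi_t(y))-f^*\le e^{-t}\Delta.$$

The right side decreases at rate at least $\varepsilon$ until it reaches $\varepsilon$. Thus $s$ is descending. Apply Lemma 4.1 and Theorem 4.1.

(ii) Replace $s(y)$ by the centre of a covering ball containing it. The new segments lie in $\Gamma$, and

$$f(\Phi_t(y))-f^*\le e^{-t}\Delta+(1-e^{-t})\varepsilon/2.$$

The right side decreases at rate at least $\varepsilon/2$ until it reaches $\varepsilon$. The same two results apply. ∎

**Theorem 4.3.** *Let $f$ be $L$-Lipschitz on the $\eta$-invex set $\Gamma$, and let $\bar x\in S$. Suppose that*

(1) *$f$ is pseudoinvex and satisfies (2.1);*

(2) *$\eta$ satisfies Condition C;*

(3) *$S$ is finite; or $S$ is countable and $\eta(\bar x,\cdot)$ is measurable; or $y\mapsto y+\eta(\bar x,y)$ is monotone.*

*Then Algorithm 4.1 finds a $2\varepsilon$-solution with probability at least $1-\delta$ within $T(1,\gamma,\delta)$ steps. If $f$ is preinvex, hypothesis (1) holds with $\gamma=\varepsilon$.*

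*Proof.* Put $s(y)=y+\eta(\bar x,y)$. By Theorem 3.1(i), Condition A holds, so $s(y)\in S$. By Condition C, $s$ is constant on $[y,s(y)]$. Lemma 4.1 now gives congestion at most $1$. Moreover,

$$\Phi_{t+r}(y)=\Phi_t(y)+(1-e^{-r})\,\eta(\bar x,\Phi_t(y)).$$

The Lipschitz function $g(t)=f(\Phi_t(y))$ therefore has upper right derivative at most $-\gamma$ whenever $g(t)>f^*+\varepsilon$. This gives (4.2), with $\tau$ the first time at which $g$ reaches $f^*+\varepsilon$. Theorem 4.1 completes the proof. ∎

**Remark 4.1.** *Every selection of nearest points in a closed set is monotone. Thus the last alternative in (3) allows an arbitrary solution set, provided the kernel leads to a nearest solution. The suboddness of $f'_+$ assumed in [4] is not needed for the upper bounds. It is also not imposed on the examples below.*

## 5 Lower bounds

First, we show that the factor $k$ in Theorem 4.2 is necessary.

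**Theorem 5.1.** *Let $n\ge3$ and $1\le k\le e^{n/32}$, and let $\Gamma$ be the ball of radius $n$ about the origin. For every method with $T\ge1$ evaluations, there is a $6$-Lipschitz preinvex function on $\Gamma$, with $f^*=0$ and at most $k$ minimizers, for which the method finds a point with $f<1$ with probability at most*

$$\frac{18\,Tn\log(3n)}{k}+e^{-3n/32}. \tag{5.1}$$

*Proof.* We may assume that (5.1) is less than $1$. Then $k>18n\log(3n)$, which forces $n>100$. Put $\mu=1/n$, and define $\theta$ by

$$\sigma(\theta+2\mu)=\frac{2n\log(3n)}k.$$

This number lies between $e^{-n/32}$ and $1/9$. By (2.2) and the density bound in Section 2, we have $\theta\ge0$ and $\theta+2\mu\le1/4$.

On $[-1/2,1/2]$, the logarithmic derivative of that density has absolute value at most $2n/3$. Comparing two adjacent intervals of length $3\mu$ gives

$$\sigma(\theta-\mu)\le(1+e^2)\sigma(\theta+2\mu)\le\frac{18n\log(3n)}k. \tag{5.2}$$

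The unit sphere has a $\mu$-net with at most $(3n)^n$ points. Choose $k$ independent uniform unit vectors. The probability that a given net point has inner product less than $\theta+2\mu$ with all of them is at most $(3n)^{-2n}$. Consequently, we can fix unit vectors $u_1,\dots,u_k$ such that

$$\max_i u_i\cdot x\ge(\theta+\mu)|x|\qquad(x\in R^n). \tag{5.3}$$

Call a unit vector $w$ *admissible* if $w\cdot u_i\le1/2$ for all $i$. For such a vector, put $v_i=w-u_i$, so that $1\le|v_i|\le2$. Define

$$N_i(y)=|y|+4\max\{0,(\theta+\mu)|y|-u_i\cdot y\},$$

$$H_i(x)=\inf_{t\ge0}\{N_i(x-tv_i)-2\mu t\}.$$

Since $N_i(x-tv_i)\ge t-|x|$, the function $H_i$ is finite. It is convex, positively homogeneous and $6$-Lipschitz, because $N_i$ has these properties. Taking $t=1$ shows that $H_i(v_i)\le-2\mu$.

We claim that

$$\min_iH_i(x)=|x|\quad\text{on}\quad V_w=\{x:w\cdot x\le(\theta-\mu)|x|\}. \tag{5.4}$$

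The upper bound follows from (5.3) by taking $t=0$. For the lower bound, fix $x\in V_w$, an index $i$, and $t>0$. Write

$$y=x-tv_i,\quad r=|x|,\quad\rho=|y|,\quad Z=\max\{0,(\theta+\mu)\rho-u_i\cdot y\}.$$

Taking squared norms in $x-tw=y-tu_i$ gives

$$r^2-\rho^2=2t(w\cdot x-u_i\cdot y)\le2t\big(\theta(r-\rho)-\mu(r+\rho)+Z\big).$$

We have $t\le t|v_i|\le r+\rho$ and $0\le\theta\le1/4$. Hence $B=r+\rho-2t\theta$ lies between $(r+\rho)/2$ and $r+\rho$, and

$$r-\rho\le\frac{2tZ}B-\frac{2\mu t(r+\rho)}B\le4Z-2\mu t.$$

Thus $N_i(y)-2\mu t\ge|x|$. This inequality is immediate for $t=0$, so (5.4) follows.

Now put $s_i=v_i/|H_i(v_i)|$. Then $|s_i|\le n$ and $H_i(s_i)=-1$. On $\Gamma$, define

$$f_i(x)=\max\left\{1+H_i(x),\frac{|x-s_i|}{2n}\right\},\qquad f_w=\min_if_i.$$

Each $f_i$ is convex, nonnegative and $6$-Lipschitz, and vanishes exactly at $s_i$. For each $y$, choose an index $i(y)$ attaining the minimum, and set $\eta(x,y)=s_{i(y)}-y$. Then

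$$f_w(y+\lambda\eta(x,y))\le(1-\lambda)f_w(y)\le(1-\lambda)f_w(y)+\lambda f_w(x).$$

Thus $f_w$ is preinvex and has at most $k$ minimizers. By (5.4), it equals $1+|x|$ on $V_w\cap\Gamma$.

Run the method with the answers $1+|x|$, and choose $w$ uniformly and independently of its seed. By (2.2), $w$ is inadmissible with probability at most $ke^{-n/8}\le e^{-3n/32}$. By (5.2), some evaluated point lies outside $V_w$ with probability at most $18Tn\log(3n)/k$. If neither event occurs, the run is also a run on $f_w$, and all its values are at least $1$. Averaging gives an admissible $w$ with the asserted property. ∎

Let $Q(n,k,\Lambda)$ be the least number of evaluations that suffices to find an $\varepsilon$-solution with probability at least $2/3$, over $L$-Lipschitz preinvex programs on a ball with at most $k$ solutions and $LD/\varepsilon\le\Lambda$. Theorem 4.2 with accuracy $\varepsilon/2$ and Theorem 5.1 with $\varepsilon=1/2$ give the following result.

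**Corollary 5.1.** *There is an absolute constant $C$ such that, for $n\ge12$, $1\le k\le e^{n/32}$ and $\Lambda\ge24n$,*

$$\frac{k}{54\,n\log(3n)}\le Q(n,k,\Lambda)\le C\,k\,n^2\Lambda^3.$$

*For the subclass satisfying Condition C, $Cn^2\Lambda^3$ evaluations suffice for every finite $k$.*

Next, we show that hypothesis (3) cannot be omitted from Theorem 4.3. The proof uses transfinite selection of disjoint segments, a device familiar from geometric partition problems such as [21]. We make no measurability claim for the resulting kernel.

**Theorem 5.2.** *Let $n\ge3$, and let $\Gamma$ be the unit ball. For every unit vector $w$, the $12$-Lipschitz function*

$$f_w(x)=\max\big\{0,\ 1+\min\{|x|,\ 2|x|-10|w\cdot x|\}\big\}$$

*has optimal value $0$ and is pseudoinvex with respect to a kernel satisfying Conditions A and C, with*

$$f'_{w,+}(y;\eta(\bar x,y))\le-f_w(y)/36\qquad(\bar x\in S,\ y\in\Gamma). \tag{5.5}$$

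*For every method with $T$ evaluations, there is a $w$ for which it finds a point with $f_w<1$ with probability at most $2Te^{-n/200}$.*

*Proof.* On $V=\{x:|w\cdot x|\le|x|/10\}$, we have $f_w(x)=1+|x|$. The last assertion follows from (2.2) and the averaging argument in Theorem 5.1. It remains to construct the kernel.

We first find an open set of descent directions at each $y\in\Gamma\setminus S$. The set $S$ contains every point of $\Gamma$ with $|w\cdot x|\ge3/10$. Replacing $w$ by $-w$ if necessary, write

$$y=bw+\rho\xi,\qquad0\le b<3/10,\quad0\le\rho\le1,$$

where $\xi$ is a unit vector orthogonal to $w$. Put

$$d_0=(3w-4\xi)/5,\qquad t_0=(2-5b)/3\in(1/6,2/3].$$

The point $y+t_0d_0$ has $w$-coordinate $2/5$, and its $\xi$-coordinate has absolute value at most $13/15$. It is therefore an interior point of $S$. If $y\in V\setminus\{0\}$, then

$$y\cdot d_0\le(0.06-0.8\sqrt{0.99})|y|<-0.7|y|.$$

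Consequently, every unit vector $d$ sufficiently close to $d_0$ satisfies

$$y+t_0d\in S,\qquad w\cdot d>1/2,\qquad y\cdot d<-0.7|y|\ \text{ if }y\in V\setminus\{0\}.$$

Along $x=y+td$, the function $2|x|-10|w\cdot x|$ decreases at rate at least $3$. Suppose that $t>0$ and $x\in V$. Then

$$w\cdot y+t/2\le w\cdot x\le(|y|+t)/10,$$

so $y\in V\setminus\{0\}$ and $t\le|y|/4$. It follows that $x\cdot d\le-0.45|y|$ and $|x|\le1.25|y|$. At such a point, $|x|$ decreases at rate at least $0.36$. Hence $f_w$ decreases at rate at least $1/3$ until the ray first meets $S$. This part of the ray lies in $\Gamma$.

We now select one such ray for each point. Let $\mathfrak c$ be the cardinality of the continuum, and enumerate $\Gamma\setminus S$ as $(y_\alpha)_{\alpha<\mathfrak c}$. We choose rays inductively, with first points $s_\alpha\in S$, so that the open segments $J_\alpha=(y_\alpha,s_\alpha)$ are pairwise disjoint.

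At stage $\alpha$, it suffices to choose a direction outside $\operatorname{span}(J_{\alpha'}-y_\alpha)$ for all $\alpha'<\alpha$. These are fewer than $\mathfrak c$ subspaces, each of dimension at most two. If $e_1,e_2,e_3$ are coordinate vectors, the curve

$$r\mapsto d_0+re_1+r^2e_2+r^3e_3$$

meets each such subspace for at most three values of $r$. Some arbitrarily small $r$ therefore avoids them all. Normalizing the corresponding vector completes the induction.

Define $s(y)=y$ on $S$ and $s(y)=s_\alpha$ on $J_\alpha$. If $y_\alpha$ belongs to none of the open segments, put $s(y_\alpha)=s_\alpha$. Disjointness makes $s$ a well-defined descent retraction, and

$$f'_{w,+}(y;s(y)-y)\le-|s(y)-y|/3\le-f_w(y)/36.$$

Theorem 3.1(ii) supplies the kernel. ∎

Finally, we show that continuity along the kernel segments cannot replace Lipschitz continuity, even with two solutions.

**Theorem 5.3.** *Let $n\ge8$, and let $\Gamma$ be the ball of radius $4$ about the origin. For every method with $T\ge1$ evaluations, there is a Borel function $f:\Gamma\to[0,12]$ such that*

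(1) *$f$ has exactly two zeros, both of norm at most $2$;*

(2) *$f$ is preinvex with respect to a kernel satisfying Conditions A and C, and is affine on every segment $[y,y+\eta(x,y)]$;*

(3) *the method finds a point with $f\le1/2$ with probability at most $4Te^{-n^{1/3}/50}$.*

*Proof.* Put $\alpha=n^{-1/3}\le1/2$, $K=1/(4\alpha)$ and $\omega(u)=(u+\alpha)/(2\alpha)$. For $|u|\le\alpha$, consider the measure on $(0,2]$ with density

$$c\mapsto\omega(u)K(1-u)^Kc^{K-1}\mathbf 1_{\{c\le1/(1-u)\}}.$$

Its total mass is $\omega(u)$. Its density is nondecreasing in $u$, because $K\le(1-u)/(u+\alpha)$ for $-\alpha<u\le\alpha$. These measures therefore define a pair of random variables $(\tau,c_+)$, with $\tau$ uniform on $[-\alpha,\alpha]$, such that

$$\Pr(\tau<u,\ c_+\le c)=\omega(u)\min\{1,(1-u)c\}^K. \tag{5.6}$$

Adjoin a variable $c_-$ so that $(-\tau,c_-)$ has the same law as $(\tau,c_+)$. For example, take $c_+$ and $c_-$ conditionally independent given $\tau$.

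Choose $a$ uniformly on the unit sphere and, independently, $b$ uniformly in the unit ball. Set

$$s_\pm=b\pm a,\qquad u(y)=a\cdot(y-b).$$

Off the line $b+Ra$, let $\xi(y)$ be the normalized component of $y-b$ orthogonal to $a$. Partition the unit sphere into finitely many Borel cells of diameter at most $r$, where $r>0$ will be chosen below. Assign an independent copy of $(\tau,c_+,c_-)$ to each cell. At $y$, use the triple assigned to the cell containing $\xi(y)$. On the line $b+Ra$, use $(0,1,1)$. Define

$$f(y)=\begin{cases}c_+\max\{1-u(y),\ |y-s_+|/12\},&u(y)>\tau,\\ c_-\max\{1+u(y),\ |y-s_-|/12\},&u(y)\le\tau.\end{cases}$$

This function takes values in $[0,12]$ and vanishes exactly at $s_\pm$. Send $y$ to $s_+$ in the first case and to $s_-$ in the second. Before the endpoint of the resulting segment, neither the triple nor the case changes, and $f$ decreases affinely to zero. We thus have a descent retraction. Theorem 3.1(ii) and its construction give (2).

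If $|u(y)|\le\alpha$, the first entry attains each maximum, since $|y-s_\pm|\le6$. For such a point off the line, (5.6) gives

$$\Pr(f(y)\le t\mid a,b)=\big(\omega(u(y))+\omega(-u(y))\big)t^K=t^K,\qquad0\le t\le1. \tag{5.7}$$

Consider an auxiliary run in which each new point receives an independent answer with distribution function $t^K$. Repeated points receive their earlier answers. This run is independent of $(a,b)$ and does not depend on $r$.

Since $|y-b|\le5$, (2.2) bounds the probability that some evaluated point has $|u(y)|>\alpha$ by $2Te^{-n\alpha^2/50}$. The probability of an answer at most $1/2$ is at most $T2^{-K}$.

Almost surely, no evaluated point lies on $b+Ra$, and distinct evaluated points have distinct values of $\xi$. Indeed, $a$ is almost surely not parallel to the difference of two given distinct points $y,y'$. In that case, $\xi(y)=\xi(y')$ would force $b$ into the plane $y+\operatorname{span}(a,y'-y)$, an event of probability zero. We may therefore choose $r$ so small that two distinct evaluated points use the same cell with probability at most $e^{-n}$.

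By (5.7) and independence of the cells, the actual run can be coupled to the auxiliary run as long as each new point uses a new cell and has $|u(y)|\le\alpha$. Its probability of finding a value at most $1/2$ is consequently at most

$$2Te^{-n^{1/3}/50}+T2^{-n^{1/3}/4}+e^{-n}\le4Te^{-n^{1/3}/50}.$$

Averaging over the random choices fixes a function with property (3). ∎

**Remark 5.1.** *With only one zero, of norm at most $2$, a Borel preinvex function $f:\Gamma\to[0,12]$ extends to a star-convex function on $R^n$ by setting it equal to $6(|x|-2)$ outside $\Gamma$. The method of [8] then applies, with polynomial cost. Theorem 5.3 therefore locates an exponential increase in cost at the passage from one solution to two.*

**Remark 5.2.** *Corollary 5.1 determines the dependence on the number of solutions up to polynomial factors. We do not claim that the exponents of $n$ and $LD/\varepsilon$ are optimal. In particular, we leave open whether the dependence on $LD/\varepsilon$ can be made polylogarithmic for Lipschitz preinvex programs with several solutions.*

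## References

1. Mangasarian, OL: A simple characterization of solution sets of convex programs. Oper Res Lett. **7**, 21–26 (1988)
2. Jeyakumar, V, Yang, XQ: On characterizing the solution sets of pseudolinear programs. J Optim Theory Appl. **87**, 747–755 (1995)
3. Yang, XM: On characterizing the solution sets of pseudoinvex extremum problems. J Optim Theory Appl. **140**, 537–542 (2009)
4. Liu, C, Yang, X, Lee, H: Characterizations of the solution sets of pseudoinvex programs and variational inequalities. J Inequal Appl. **2011**, 32 (2011)
5. Zălinescu, C: A critical view on invexity. J Optim Theory Appl. **162**, 695–704 (2014)
6. Barik, A, Sra, S, Honorio, J: Invex programs: first order algorithms and their convergence. arXiv:2307.04456 (2023)
7. Nishioka, A: Revisiting invex functions: explicit kernel constructions and characterizations. arXiv:2510.05523 (2025)
8. Lee, JCH, Valiant, P: Optimizing star-convex functions. In: Proceedings of FOCS (2016). arXiv:1511.04466
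9. Hinder, O, Sidford, A, Sohoni, NS: Near-optimal methods for minimizing star-convex functions and beyond. In: Proceedings of COLT, pp. 1894–1938 (2020)
10. Kornowski, G, Shamir, O: Oracle complexity in nonsmooth nonconvex optimization. J Mach Learn Res. **23** (2022). arXiv:2104.06763
11. Zhang, Y, Liang, P, Charikar, M: A hitting time analysis of stochastic gradient Langevin dynamics. In: Proceedings of COLT (2017). arXiv:1702.05575
12. Diaconis, P, Stroock, D: Geometric bounds for eigenvalues of Markov chains. Ann Appl Probab. **1**, 36–61 (1991)
13. Weir, T, Mond, B: Preinvex functions in multiple objective optimization. J Math Anal Appl. **136**, 29–38 (1988)
14. Yang, XM, Yang, XQ, Teo, KL: Generalized invexity and generalized invariant monotonicity. J Optim Theory Appl. **117**, 607–625 (2003)
15. Mohan, SR, Neogy, SK: On invex sets and preinvex functions. J Math Anal Appl. **189**, 901–908 (1995)
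16. Agnew, RP, Morse, AP: Extensions of linear functionals, with applications to limits, integrals, measures, and densities. Ann Math. **39**, 20–30 (1938)
17. Ball, K: An elementary introduction to modern convex geometry. In: Flavors of Geometry, pp. 1–58. Cambridge University Press, Cambridge (1997)
18. Reich, S: Asymptotic behavior of contractions in Banach spaces. J Math Anal Appl. **44**, 57–70 (1973)
19. Crespi, GP, Ginchev, I, Rocca, M: Minty variational inequalities, increase along rays property and optimization. J Optim Theory Appl. **123**, 479–496 (2004)
20. Lee, YT, Shen, R, Tian, K: Structured logconcave sampling with a restricted Gaussian oracle. In: Proceedings of COLT (2021)
21. Conway, JH, Croft, HT: Covering a sphere with congruent great-circle arcs. Proc Camb Philos Soc. **60**, 787–800 (1964)
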